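\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\veps}{\varepsilon}
\newcommand{\convd}{\stackrel{d}{\longrightarrow}}

\title{An elementary proof of the asymptotic normality\\
of the mixture density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{clp2010} established a central limit theorem for the Gegenbauer series
estimator of the mixture density of an aggregated AR(1) process. We give a short
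proof of this theorem, in which the only limit theorem used is Lyapunov's. It
requires neither asymptotics of orthogonal polynomials nor limit theory for long
memory sequences. The proof applies to every mixture density, every Gegenbauer
parameter and every truncation level with $2\le K_n=o(n^{1/5})$, and it takes
full account of the estimation of the noise variance.
\end{abstract}

\section{Introduction}

Many observed time series are sums over a large population of simple dynamic
units. It has been known since \citet{granger1980} that such a sum can have long
memory when the units are AR(1) processes with random coefficients. Recovering
the density of the coefficient, called the mixture density, from the sum alone
is known as the {\em disaggregation problem}; see \citet{clp2007} and the survey
by \citet{lpps2013}.

\citet{lopv2006} estimated the mixture density by a truncated series of
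Gegenbauer polynomials and proved consistency, which \citet{pps2014} extended to
infinitely divisible aggregated processes. Asymptotic normality is the main
result of \citet{clp2010}, and we know of no proof other than theirs. They write
the estimator as an integrated periodogram and apply the theorem of
\citet{bgk2007} on quadratic forms in long memory linear sequences. To check its
hypotheses, they bound the kernel from above by Szeg\H{o}'s asymptotics for
Gegenbauer polynomials in the complex plane, and bound the variance from below
by studying the tails of Gegenbauer expansions.

The purpose of this paper is to dispense with all three of these steps. Two
observations make this possible. First, a standardized random variable is
unchanged by increasing affine maps. The large coefficients of the Gegenbauer
polynomials can therefore be divided out, and never have to be estimated.
Second, the quadratic form that remains is dominated by the sum of the squared
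increments $X_t-X_{t-2}$ and four boundary terms, and these increments have a
bounded spectral density for every mixture density. The form is then a sum of
independent $\chi^2$ variables with bounded weights. The same domination
controls the random denominator of the estimator.

The tools are classical. That a zero of the kernel of a quadratic form can
offset a pole of the spectral density is known from \citet{ft1987}, and
\citet{hosking1996} showed that differences of sample covariances at fixed lags
are asymptotically normal under long memory. The periodogram representation of
the estimator, and the use of the zero of its kernel, are taken from
\citet{clp2010}. Passing to increments and diagonalizing is a standard approach
to Gaussian quadratic variations \citep{il1997,begyn2007}, and our centering is
the usual one for ratio statistics \citep[see, e.g.,][]{dj1996}.

Section~\ref{s:2} recalls the model and states the theorem. In
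Section~\ref{s:3} the sample is expressed through independent normal variables.
The theorem is proved in Section~\ref{s:4}, using two inequalities that are
verified in the Appendix.

\section{Preliminaries and the main result}\label{s:2}

A {\em mixture density} is a probability density $\varphi$ on $(-1,1)$ with
$\int_{-1}^1\varphi(y)(1-y^2)^{-1}\dd y<\infty$. Let $Y_t=aY_{t-1}+\veps_t$ be
stationary, where $a$ has density $\varphi$ and is independent of the centered
i.i.d.\ noise $\veps_t$, whose variance is $\sigma_\veps^2\in(0,\infty)$. The
{\em aggregated process} $X$ is the limit of the normalized sums of independent
copies of $Y$ \citep{ov2004}. In other words, $X$ is the centered stationary
Gaussian process whose covariance and spectral density are
\begin{equation}\label{e:cov}
 \sigma(h)=\sigma_\veps^2\int_{-1}^1\frac{y^{|h|}\varphi(y)}{1-y^2}\dd y,
 \qquad
 f(\lambda)=\frac{\sigma_\veps^2}{2\pi}
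 \int_{-1}^1\frac{\varphi(y)}{|1-y\ee^{\ii\lambda}|^2}\dd y .
\end{equation}
In particular, $\sigma(0)-\sigma(2)=\sigma_\veps^2$.

For $\alpha>-1$, let $G_k^{(\alpha)}(y)=\sum_{j=0}^k g_{k,j}^{(\alpha)}y^j$ be
the Gegenbauer polynomials, orthonormal on $(-1,1)$ for the weight
$(1-y^2)^\alpha$. Write $\hat\sigma_n(j)=n^{-1}\sum_{t=1}^{n-j}X_tX_{t+j}$. The
estimator with truncation level $K_n$ is
\begin{equation}\label{e:est}
 \hat\varphi_n(x)=\frac{(1-x^2)^\alpha}{\hat\sigma_n(0)-\hat\sigma_n(2)}
 \sum_{k=0}^{K_n}G_k^{(\alpha)}(x)\sum_{j=0}^k g_{k,j}^{(\alpha)}
 \big(\hat\sigma_n(j)-\hat\sigma_n(j+2)\big).
\end{equation}

\begin{theorem}\label{t:main}
Let $X$ be the aggregated process with an arbitrary mixture density. Let
$\alpha>-1$, let $K_n\ge2$ for all large $n$, and let $K_n=o(n^{1/5})$. Fix
$x\in(-1,1)$. Then $0<\Var(\hat\varphi_n(x))<\infty$ for all large $n$, and
\begin{equation}\label{e:clt}
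 \frac{\hat\varphi_n(x)-\E\hat\varphi_n(x)}{\sqrt{\Var(\hat\varphi_n(x))}}
 \convd \mathrm N(0,1).
\end{equation}
\end{theorem}

\begin{remark}
Theorem~2.1 of \citet{clp2010} states \eqref{e:clt} for the same process and the
same estimator, under the following further hypotheses, where $0<d<1/2$:
\begin{itemize}
\item $X$ has a moving average representation whose coefficients satisfy
 $\psi_j\sim cj^{d-1}$, $c\neq0$, and $\psi_j-\psi_{j+1}=O(j^{d-2})$;
\item $\varphi(y)=(1-y)^{1-2d}\psi(y)$ with $\psi$ continuous and nonzero at $1$;
\item $\varphi(x)\neq0$, $-1/2<\alpha<5/2-4d$, and
 \begin{equation}\label{e:L2}
  \int_{-1}^1\varphi^2(y)(1-y^2)^{-\alpha}\dd y<\infty;
 \end{equation}
\item $K_n=[\gamma\log n]$, where
 $0<2\gamma\log(1+\sqrt2)<1-\max\{\alpha+4d-3/2,\,0\}$.
\end{itemize}
Theorem~\ref{t:main} allows $K_n=[\gamma\log n]$ for every $\gamma>0$, so it
contains their result. In both theorems $X$ is Gaussian by construction, and
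our proof uses this. Neither theorem concerns the bias or the consistency of
$\hat\varphi_n$, for which conditions on $\varphi$, $\alpha$ and $\gamma$
remain relevant.
\end{remark}

\begin{example}
The mixture density of the FARIMA$(0,d,0)$ process, $0<d<1/2$, is proportional
to $y^{d-1}(1-y)^{1-2d}(1+y)$ on $(0,1)$. It violates \eqref{e:L2}, as noted in
\citet[Remark~2.2]{clp2010}, but it is covered by Theorem~\ref{t:main}.
\end{example}

\section{Linear representation of the aggregated sample}\label{s:3}

The estimator \eqref{e:est} does not change when $X$ is rescaled, so from now on
$\sigma_\veps^2=1$. Let $n\ge3$, let $\Sigma$ be the covariance matrix of
$\mathbf X=(X_1,\dots,X_n)^\top$, and let $|\cdot|$ denote the Euclidean norm.
Define the quadratic forms
\[
 D_j=n\big(\hat\sigma_n(j)-\hat\sigma_n(j+2)\big),\qquad j\ge0 .
\]
Since $\sigma(0)-\sigma(2)=1$ and $\sigma(2)\ge0$,
\begin{equation}\label{e:mu}
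 \mu:=\E D_0=n\sigma(0)-(n-2)\sigma(2)\ge n .
\end{equation}

\begin{proposition}\label{p:rep}
All eigenvalues of $\Sigma$ are at least $1/4$. Thus
$\mathbf X=\Sigma^{1/2}\xi$, where $\xi=\Sigma^{-1/2}\mathbf X$ is a standard
normal vector. For every nonzero value of $\xi$,
\begin{equation}\label{e:D0}
 0<D_0\le C|\xi|^2,\qquad\text{where } C=2+2\sigma(0).
\end{equation}
\end{proposition}

\begin{proof}
For $|y|\le1$ we have
$4\ge|1-y\ee^{\ii\lambda}|^2=(y-\cos\lambda)^2+\sin^2\lambda\ge\sin^2\lambda$.
Hence, by \eqref{e:cov},
\begin{equation}\label{e:f}
 2\pi f(\lambda)\ge\tfrac14,\qquad 2\pi f(\lambda)\sin^2\lambda\le1,
 \qquad 0<|\lambda|<\pi .
\end{equation}
If a stationary sequence $V$ has spectral density $g$, then
\[
 \Var\Big(\sum_t u_tV_t\Big)
 =\int_{-\pi}^\pi\Big|\sum_t u_t\ee^{\ii t\lambda}\Big|^2g(\lambda)\dd\lambda .
\]
By Parseval's identity, the eigenvalues of its covariance matrices lie between
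the essential infimum and supremum of $2\pi g$. The first inequality in
\eqref{e:f} therefore gives the claim about $\Sigma$.

The sequence $X_t-X_{t-2}$ has spectral density $4f(\lambda)\sin^2\lambda$.
Write the vector $W=(X_t-X_{t-2})_{t=3}^n$ as $L\xi$ with a nonrandom matrix
$L$. By the second inequality in \eqref{e:f}, its covariance matrix $LL^\top$
has operator norm at most $4$, so $|W|^2\le4|\xi|^2$. Each row of
$\Sigma^{1/2}$ has squared length $\sigma(0)$, so $X_t^2\le\sigma(0)|\xi|^2$.
Now \eqref{e:D0} follows from the identity
\[
 2D_0=|W|^2+X_1^2+X_2^2+X_{n-1}^2+X_n^2,
\]
whose right-hand side vanishes only for $\mathbf X=0$.
\end{proof}

\section{Proof of main result}\label{s:4}

We start with a textbook fact about Gaussian quadratic forms. Write
$\|U\|_p=(\E|U|^p)^{1/p}$.

\begin{proposition}\label{p:quad}
Let $Q_n=\xi^\top A_n\xi$, where $\xi$ is standard normal in $\mathbf R^n$ and
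$A_n$ is symmetric. Suppose that $|Q_n|\le C|\xi|^2$ for all values of $\xi$,
with $C$ independent of $n$. Then
\[
 \Var(Q_n)=2\tr A_n^2,\qquad \|Q_n-\E Q_n\|_4\le3C\sqrt n .
\]
If $\Var(Q_n)\to\infty$, then
$(Q_n-\E Q_n)/\sqrt{\Var(Q_n)}\convd\mathrm N(0,1)$.
\end{proposition}

\begin{proof}
Diagonalizing $A_n$ gives $Q_n-\E Q_n=\sum_{i=1}^n\nu_i(Z_i^2-1)$, with
eigenvalues $|\nu_i|\le C$ and independent standard normal $Z_i$. The second and
fourth moments of $Z_i^2-1$ are $2$ and $60$. Hence $\Var(Q_n)=2\sum\nu_i^2$ and
$\E(Q_n-\E Q_n)^4\le60(\sum\nu_i^2)^2\le60C^4n^2$. If $\Var(Q_n)\to\infty$, then
$\sum\nu_i^4/(\sum\nu_i^2)^2\le C^2/\sum\nu_i^2\to0$, which is Lyapunov's
condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $n$ so large that $K=K_n$ satisfies $2\le K<n-2$. We omit the index $n$
where possible. By \eqref{e:est},
\[
 \hat\varphi_n(x)=\frac1{D_0}\sum_{j=0}^Kp_jD_j,\quad\text{where}\quad
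 \sum_{j=0}^Kp_jy^j=(1-x^2)^\alpha\sum_{k=0}^KG_k^{(\alpha)}(x)G_k^{(\alpha)}(y).
\]
This polynomial in $y$ is not constant. Indeed, $G_k^{(\alpha)}$ has degree
exactly $k$, while $G_1^{(\alpha)}(x)$ and $G_2^{(\alpha)}(x)$ are nonzero
multiples of $x$ and $x^2-(2\alpha+3)^{-1}$ and so cannot both vanish. Nothing
else about the $p_j$ will be used.

Put
\[
 \theta=\frac1\mu\sum_{j=0}^Kp_j\E D_j,\qquad
 \tau=|p_0-\theta|+\sum_{j=1}^K(j+1)|p_j|>0,
\]
and let $b_0=(p_0-\theta)/\tau$ and $b_j=p_j/\tau$ for $1\le j\le K$. Then
$\hat\varphi_n(x)=\theta+\tau R$ with $R=Q/D_0$, where
\begin{equation}\label{e:Q}
 Q=\sum_{j=0}^Kb_jD_j,\qquad \sum_{j=0}^K(j+1)|b_j|=1 .
\end{equation}
The choice of $\theta$ gives $\E Q=0$.

By Lemma~\ref{l:upper} below and \eqref{e:D0}, we have $|R|\le1$ and
$|Q|\le C|\xi|^2$. By Lemma~\ref{l:lower} below and $K^5=o(n)$, we have
$v^2:=\Var(Q)\to\infty$. So Proposition~\ref{p:quad} yields
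\begin{equation}\label{e:cltQ}
 Q/v\convd\mathrm N(0,1).
\end{equation}

It remains to pass from $Q$ to $R$. With $\Delta=\mu-D_0$ we have
$\mu R=Q+\Delta R$. Using this identity twice,
\[
 \mu R-Q=\Delta R=\frac{\Delta Q+\Delta^2R}{\mu}.
\]
Proposition~\ref{p:quad}, applied to $D_0$ and to $Q$, bounds both
$\|\Delta\|_4$ and $\|Q\|_4$ by $3C\sqrt n$. Since $|R|\le1$ and $\mu\ge n$ by
\eqref{e:mu}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:ratio}
 \|\mu R-Q\|_2\le\frac{\|\Delta\|_4\|Q\|_4+\|\Delta\|_4^2}{n}\le18C^2 .
\end{equation}
Thus $U=\mu R/v$ satisfies $\|U-Q/v\|_2\to0$. As $Q/v$ has mean $0$ and variance
$1$, it follows that $\E U\to0$, $\Var(U)\to1$ and, by \eqref{e:cltQ},
$(U-\E U)/\sqrt{\Var(U)}\convd\mathrm N(0,1)$. Finally,
$\hat\varphi_n(x)=\theta+(\tau v/\mu)U$ is a nonrandom increasing affine
function of $U$, which proves the theorem.
\end{proof}

The two lemmas used above hold for every form $Q$ as in \eqref{e:Q} with
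$K<n-2$. Their proofs are in the Appendix.

\begin{lemma}\label{l:upper}
For all values of $\mathbf X$, $|Q|\le D_0$.
\end{lemma}

\begin{lemma}\label{l:lower}
$\displaystyle\Var(Q)\ge\frac{n-K}{16(K+1)^5}$.
\end{lemma}

\begin{remark}
If $\sigma_\veps^2$ is known, it can replace the denominator
$\hat\sigma_n(0)-\hat\sigma_n(2)$ in \eqref{e:est}. The theorem holds for this
estimator too: taking $\theta=0$ above, it equals $\tau Q/n$, and
Proposition~\ref{p:quad} applies directly. \citet{clp2010} pass to this case on
the ground that the denominator converges in probability. Such convergence does
not by itself control the mean and variance of the ratio, which appear in
\eqref{e:clt}. Here that control is provided by \eqref{e:ratio}.
\end{remark}

\section{Appendix. Proofs of Lemmas~\ref{l:upper} and~\ref{l:lower}}

\begin{proof}[Proof of Lemma~\ref{l:upper}]
Let $J(\lambda)=(2\pi)^{-1}|\sum_{t=1}^nX_t\ee^{\ii t\lambda}|^2\ge0$. Then
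$n\hat\sigma_n(j)=\int_{-\pi}^\pi\cos(j\lambda)J(\lambda)\dd\lambda$, and so
\[
 D_j=2\int_{-\pi}^\pi\sin\lambda\,\sin((j+1)\lambda)\,J(\lambda)\dd\lambda .
\]
Since $|\sin((j+1)\lambda)|\le(j+1)|\sin\lambda|$, we get $|D_j|\le(j+1)D_0$.
Multiply by $|b_j|$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}]
Put $c_j=b_j-b_{j-2}$, with $b_j=0$ outside $\{0,\dots,K\}$. Since
$b_j=c_j+c_{j-2}+\cdots$, each $|b_j|$ is at most $\sum_{i=0}^K|c_i|$. Hence, by
\eqref{e:Q} and the Cauchy--Schwarz inequality,
\[
 1\le(K+1)^2\sum_{j=0}^K|c_j|\le(K+1)^{5/2}\Big(\sum_{j=0}^Kc_j^2\Big)^{1/2}.
\]
Next, $Q=\sum_{j=0}^{K+2}c_j\,n\hat\sigma_n(j)=\mathbf X^\top M\mathbf X$, where
the symmetric matrix $M$ has $c_0$ on the main diagonal and $c_j/2$ on the two
diagonals at distance $j\ge1$ from it. Therefore
\[
 \tr M^2=nc_0^2+\frac12\sum_{j=1}^{K+2}(n-j)c_j^2\ge\frac{n-K}{2(K+1)^5}.
\]
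Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $\Sigma$. By
Proposition~\ref{p:rep}, their eigenvalues satisfy $s_i\ge1/4$. The variance
formula of Proposition~\ref{p:quad} now gives
\[
 \Var(Q)=2\tr\big[(\Sigma^{1/2}M\Sigma^{1/2})^2\big]
 =2\sum_{i,k=1}^ns_is_k\,(e_i^\top Me_k)^2\ge\frac18\tr M^2 .\qedhere
\]
\end{proof}

\end{document}
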